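# Limits of the topological approach to neural complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural complexity of a Gaussian process on a graph can be approximated by counting short closed walks. This work determines how far such a topological evaluation can be carried, for an undirected graph with $n$ nodes and coupling matrix $A/n$. Computing the complexity to a prescribed number $b$ of bits is #P-hard, even on planar bipartite graphs of maximum degree three. On graphs of treewidth $w$ it takes $(n+b)^{O(w)}$ steps, and under the exponential time hypothesis the order of this exponent is optimal. Unless FP = #P, a minor-closed family therefore admits an algorithm polynomial in $n$ and $b$ exactly when its treewidth is bounded. The exponential time hypothesis also implies that, on general graphs, the exponent of $n$ needed for an error $n^{-d}$ grows almost linearly with $d$.

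## I. INTRODUCTION

A recurring aim in the statistical physics of networks is to read the behaviour of a process from the wiring on which it runs. For brain networks, a much studied observable is the neural complexity of Tononi, Sporns and Edelman [1]. It weighs segregation against integration by averaging the entropy over subsystems of every size. Since there are $2^n$ subsystems, one would like to replace the definition by a quick measurement on the graph.

De Lucia, Bottaccio, Montuori and Pietronero [2] took the first step. They expanded the entropy of a Gaussian process in closed walks, stopped at length four, and proposed an approximation costing $O(n^2)$ operations. Barnett, Buckley and Bullock [3,4] observed that this calculation treats each subsystem as if it were isolated, and derived the leading terms for the original measure. Buzzi and Zambotti [5] gave the average a probabilistic form and asked for algorithms better than enumeration. Schwarze, Chodrow and Porter [6] bounded the error made by sampling subsystems.

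Exact evaluation is regarded as impractical in this literature. We know, however, of no proof that it is hard, and of no description of the topologies on which it is easy. The closest hardness results concern other averages over subsets, such as Shapley values [7] and sums of products of principal minors [8].

In the following we keep the dynamics of [2], with no weights and no adjustable coupling. We find how the worst-case cost of a precise evaluation depends on the size of the graph (Theorem 1), on its topology (Theorem 2) and on the accuracy (Theorem 3). The lower bounds rest on standard complexity assumptions, recalled below. The main device is arithmetical. A closed walk enters the complexity through a factor $1/(v+1)$, where $v$ counts distinct visited nodes, and reduction modulo a prime isolates a single value of $v$.

## II. DYNAMICS, COMPLEXITY AND COMPUTATION

Let $G$ be a simple undirected graph with $n\ge2$ nodes and adjacency matrix $A$. The activity evolves as
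$$\mathbf X(t+1)=(A/n)\,\mathbf X(t)+\mathbf R(t),$$
where $\mathbf R$ is white Gaussian noise of unit variance. The eigenvalues of $A$ have modulus at most $n-1$, so there is a stationary state, with covariance $\Sigma=(I-A^2/n^2)^{-1}$. A set $S$ of nodes has entropy $H(\mathbf X_S)=\frac12\ln[(2\pi e)^{|S|}\det\Sigma_S]$, and the complexity is
$$C(G)=\sum_{k=1}^{n-1}\Big[\langle H(\mathbf X_S)\rangle_{|S|=k}-\frac kn H(\mathbf X)\Big].\tag{1}$$
The term $k=1$ is omitted in [2]. It can be computed in polynomial time, so this makes no difference here.

The expansion in [2] gives each subgraph $G[S]$ its own dynamics. The quantity expanded there is thus
$$\tilde C(G)=\sum_{k=2}^{n-1}\Big[\langle\varphi(G[S])\rangle_{|S|=k}-\frac kn\varphi(G)\Big],\qquad \varphi(G[S])=-\tfrac12\ln\det\Big(I-\frac{(A_S)^2}{|S|^2}\Big).\tag{2}$$
We work with $C$, and return to $\tilde C$ in Sec. VI.

Computing *$b$ bits* means returning a number within $2^{-b}$ of the true value. *Polynomial time* means polynomial in $n$ and $b$, and reductions may make several queries. FP ≠ #P is the assumption that not all counting problems in #P are solvable in polynomial time. The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$ [9].

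We use the following known facts about a graph $F$ with $\nu$ nodes. Throughout, $f$ is an arbitrary computable function.

* **(F1)** Counting Hamiltonian cycles is #P-hard for planar $F$ of maximum degree three [10].
* **(F2)** Under ETH, Hamiltonicity at maximum degree three cannot be decided in time $2^{o(\nu)}$. This is the standard consequence of [9] and of the reduction in [11], which has linear size when planarity is not required.
* **(F3)** Under ETH, a $k$-clique cannot be detected in time $f(k)\nu^{o(k)}$. The same holds if the nodes come in $k$ classes and the clique must take one from each [12].
* **(F4)** Let $M$ range over a recursively enumerable family of graphs of unbounded treewidth $w(M)$, and let the nodes of $F$ come in classes indexed by the nodes of $M$. Under ETH, a copy of $M$ respecting the classes cannot be detected in time $f(M)\nu^{o(w(M)/\log w(M))}$ [13].

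## III. CONNECTION WITH CLOSED WALKS

We first write the expansion of $C$ to all orders. Closed walks have a marked starting time and a direction, so there are $D_{2l}=\operatorname{tr}A^{2l}$ of length $2l$. For such a walk $\omega$, let $v(\omega)$ be the number of distinct nodes occupied at *even* times, and put
$$a_l(G)=\sum_{|\omega|=2l}\frac1{v(\omega)+1}.$$

Let $z=n^{-2}$ and $\Omega=\Sigma^{-1}=I-zA^2$. Jacobi's identity $\det\Sigma_S=\det\Omega_{S^c}/\det\Omega$ turns (1) into
$$C=\frac12\sum_{j=0}^n\Big[\langle\ln\det\Omega_S\rangle_{|S|=j}-\frac jn\ln\det\Omega\Big].$$
Now $\ln\det\Omega_S=-\sum_l (z^l/l)\operatorname{tr}[((A^2)_S)^l]$, and the trace counts the closed walks whose even-time nodes lie in $S$. A given walk therefore receives the total weight
$$\sum_j\binom jv\Big/\binom nv=\frac{n+1}{v+1},$$
which is a form of the representation in [5]. Since $\sum_j j/n=(n+1)/2$, we get
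$$C(G)=\frac{n+1}2\,\Phi_G(n^{-2}),\qquad \Phi_G(z)=\sum_{l\ge1}c_lz^l,\qquad c_l=\frac1l\Big(\frac{D_{2l}}2-a_l\Big).\tag{3}$$
Here $0\le c_l\le D_{2l}$.

Any method of evaluating $C$ also reveals the individual terms of (3). The reason is that isolated nodes change the coupling $1/n$ but leave $\Phi_G$ unchanged, which allows interpolation in the manner of Valiant [14].

Fix $L\ge1$, let $\Delta$ be the maximum degree, and set
$$m=16L,\qquad N=\max(n,\Delta^4,m,2^{40}).$$
Pad $G$ to $N+j$ nodes, for $j=0,\dots,m$, and suppose that each complexity is known within $N^{-24L}=N^{-3m/2}$. We then know $\Phi_G$ at $z_j=(N+j)^{-2}$ with no larger error. At these points the terms with $l>m$ contribute at most $N\sum_{l>m}N^{-3l/2}\le N^{-3m/2}$.

Distinct points $z_j$ are at least $1/(4N^3)$ apart. The coefficient of $z^L$ in each Lagrange basis polynomial therefore has modulus at most
$$2^mN^{-2(m-L)}(4N^3)^m=8^mN^{m+2L}.$$
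Interpolation gives $c_L$ with error at most
$$2(m+1)8^mN^{2L-m/2}\le32^mN^{-6L}\le N^{-4L}.$$
But $L(L+1)!\,c_L$ is an integer and $L(L+1)!\le N^{2L}$, so rounding gives $c_L$ exactly. We have shown:

**Lemma.** *The number $a_L(G)$ can be found exactly, in time polynomial in $N$, from the complexities of $16L+1$ graphs, each known within $N^{-24L}$. These graphs consist of $G$ and isolated nodes, and have between $N$ and $2N$ nodes.*

We shall also need to restrict a sum to the walks that use at least one link from each of $K$ given sets. Inclusion–exclusion does this with $2^K$ unrestricted sums, on graphs obtained by deleting links. We call this operation *sieving*. It can also force a visit to a set of nodes, through the links incident to that set.

## IV. DEPENDENCE ON THE SIZE

We now show that a single coefficient $a_L$ counts Hamiltonian cycles modulo a prime. Congruences modulo $q$ refer to rational numbers with denominator prime to $q$.

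Let $F$ have $\nu$ nodes and maximum degree three. Leaving aside trivial cases, $F$ is connected, has minimum degree at least two, and has $\nu_3>0$ nodes of degree three. We may also assume that it has a node of degree two. Otherwise we subdivide in turn the three links at one node, add the three counts and divide by two.

Form $F'$ by replacing every node of degree three with a triangle, one incident link going to each corner, and every node of degree two with a path of at least one link. Call these triangles and paths *cells*. For any prime $q>5\nu$, we can adjust one path so that $F'$ has exactly $L=q-1$ links. It has fewer than $L$ nodes, since its mean degree exceeds two.

Let $G$ be obtained by placing a new node on every link of $F'$. It is bipartite, has maximum degree three, and is planar if $F$ is. A closed walk of length $2L$ starting at an old node has $v<L$. One starting at a new node has $v\le L$. Hence
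$$q\,a_L(G)\equiv W\pmod q,\tag{4}$$
where $W$ counts the closed sequences $e_0,u_0,e_1,u_1,\dots,e_{L-1},u_{L-1},e_0$ of incident links and nodes of $F'$ in which $e_0,\dots,e_{L-1}$ are distinct.

We evaluate $W$ by a counting version of the argument of Harary and Nash-Williams [15]. The links $e_i$ with $u_{i-1}\ne u_i$ form a closed trail $\Gamma$, whose nodes meet every link of $F'$. The trail is nonempty, because no single node meets every link. It is a cycle, because degrees are at most three.

Each node of $\Gamma$ has at most one link outside $\Gamma$. A sequence is therefore specified by $\Gamma$, by an endpoint on $\Gamma$ for every other link, and by one of $2L$ choices of direction and starting link.

The cycle $\Gamma$ meets every cell, since each cell contains a link. It crosses each cell once, since at most three links leave it. So it projects to a Hamiltonian cycle of $F$. The links of $F$ unused by that cycle match the $\nu_3$ triangles in pairs.

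A triangle can be crossed directly, in which case the endpoints of its two other sides are forced. It can also be crossed through its third corner, which leaves two choices for the remaining side. For each matching link we choose an endpoint (2 ways). The triangle at that end must be crossed through its third corner (2 ways), and the triangle at the other end is unrestricted (3 ways). Thus
$$W=2L\cdot12^{\nu_3/2}\,\mathrm{ham}(F),\tag{5}$$
where $\mathrm{ham}(F)\le3^\nu$ is the number of Hamiltonian cycles.

Equations (4) and (5) determine $\mathrm{ham}(F)$ modulo $q$. By Chebyshev's bounds, the primes between $5\nu$ and a suitable constant multiple of $\nu$ have product greater than $3^\nu$. The Chinese remainder theorem then gives $\mathrm{ham}(F)$ itself. The Lemma requires only graphs with $O(\nu)$ nodes, and $O(\nu\log\nu)$ bits. With (F1) and (F2) we obtain:

**Theorem 1.** *Computing $b$ bits of $C(G)$ is #P-hard on planar bipartite graphs of maximum degree three, already for $b=O(n\log n)$. Under ETH, it cannot be done in time $2^{o(n)}b^{O(1)}$ on bipartite graphs of maximum degree three.*

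Enumerating the subsystems takes $2^n(n+b)^{O(1)}$ steps. Under ETH, only the constant in the exponent can be improved.

## V. DEPENDENCE ON THE TOPOLOGY

The property of the graph that governs the cost is its treewidth $w$. We first give an algorithm, and then show that its exponent has the right order.

### A. Summing the walks on a tree decomposition

Since $D_{2l}\le n(n-1)^{2l}$, the terms of (3) with $l>L$ contribute at most $n^3e^{-2L/n}$ to $C$. It suffices to find $a_l$ for $l=O(n(b+\log n))$.

Pass to the bipartite double cover of $G$, in which $(u,0)$ is joined to $(u',1)$ whenever $uu'$ is a link. Its treewidth is at most $2w+1$. Even closed walks of $G$ correspond to closed walks starting on side 0, and $v$ becomes the number of visited nodes on that side. As $1/(v+1)=\int_0^1p^v\,dp$, we need only the polynomial $\sum_\omega p^{v(\omega)}$ for walks of length $2l$ from each starting node $r$.

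We use the bijection behind the BEST theorem [16]; see [17] for its use in counting Euler tours at bounded treewidth. Give each node $u$ an ordered list of $d_u$ neighbours, with $d_r\ge1$, so that each $u$ occurs $d_u$ times in the lists altogether. These are the successive exits of a closed walk from $r$ exactly when the last exits $\tau(u)$ of the nodes $u\ne r$ with $d_u>0$ form a tree directed towards $r$.

Put $e_r=d_r$, and $e_u=\max(d_u-1,0)$ for $u\ne r$. Put $p_u=p$ for nodes on side 0 with $d_u>0$, and $p_u=1$ otherwise. The $e_u$ free entries in the list of $u$ have generating function
$$\Big(\sum_{u'\sim u}y_{u'}\Big)^{e_u}=e_u!\,[x_u^{e_u}]\prod_{u'\sim u}\exp(x_uy_{u'}).$$
Consequently
$$\sum_\omega p^{v(\omega)}z^{|\omega|}=\sum_{d,\tau}\Big(\prod_up_u\,e_u!\,z^{d_u}\Big)\Big[\prod_ux_u^{e_u}y_u^{d_u}\Big]\prod_{(u,u')}y_{u'}^{\mathbf 1(\tau(u)=u')}\exp(x_uy_{u'}),\tag{6}$$
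where the last product runs over ordered adjacent pairs.

The tree condition can be made local. Label each visited node with $d_u$, with its parent $\tau(u)$ if $u\ne r$, and with a depth in $\{0,\dots,2n\}$. Require depth zero at $r$ only, and require each parent to be a visited node of depth one less. Every tree has exactly one such labelling. Unvisited nodes get a blank label. Each factor and each constraint in (6) now involves one node or one link.

Truncate $z$ and all $x_u,y_u$ at degree $2l$, and eliminate the nodes one at a time. To eliminate $u$, multiply the factors involving it, extract the coefficient of $x_u^{e_u}y_u^{d_u}$, and sum over its label.

A tree decomposition can be found in time $n^{O(w)}$ [18]. It gives an order in which each product involves at most $2w+2$ nodes, and is therefore a table with $(nl)^{O(w)}$ entries. The entries have polynomial bit length, with denominators dividing a product of one factor $(2l)!$ for each ordered adjacent pair. The total time is $(n+b)^{O(w)}$.

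### B. A weighted graph that detects cliques

A node is either inside or outside a subsystem, so one might expect a cost $2^{O(w)}(n+b)^{O(1)}$, as for the Ising model. Under ETH this is false. The number of times a walk passes through one node can carry an integer of polynomial size, and we use such integers to encode a clique.

Let $F$ be a graph on $\{1,\dots,\nu\}$ and let $k\ge3$. Set
$$K=k+\binom k2,\qquad B=2k\nu^2,\qquad\Lambda=2BK.$$
The *template* $T$ has a root $r$, a pair of hubs $h^0_{i\rho},h^1_{i\rho}$ for each $1\le i\le k$ and $\rho\in\{1,2\}$, and $K$ *selectors* $P_i$ and $Q_{ij}$ ($i<j$). Its links are grouped into *ports* of the selectors, and carry weights in $\mathbb Z[\iota]$, where $\iota^2=-1$.

* Every selector has a port consisting of one link to $r$, of weight 1.
* $P_i$ has a port to each of the pairs $(i,1),(i,2)$. Its links to $h^0,h^1$ have weights $1,\iota$.
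* $Q_{ij}$ has a port to each of the pairs $(i,1),(i,2),(j,1),(j,2)$. Its links to $h^0,h^1$ have weights $1,-\iota$.

The *traffic* of a port is the number of steps made along its links. A walk is *admissible* if every selector has total traffic $2B$ and the traffics of its hub ports are
$$P_i:\ \big(2(k-1)x,\ 2(k-1)x^2\big)\ \text{ for some node }x\text{ of }F,$$
$$Q_{ij}:\ \big(2x,\ 2x^2,\ 2y,\ 2y^2\big)\ \text{ for some adjacent nodes }x,y\text{ of }F.$$
The traffic left for each root port is then positive and even, and the walk has length $\Lambda$. Let $Z$ be the sum, over admissible closed walks from $r$, of the product of the weights of their steps.

*We claim that $Z$ is a nonnegative integer, which is positive exactly when $F$ has a $k$-clique.*

At each passage through a pair of hubs, sum over the two hubs. This leaves all traffics unchanged. A passage between two selectors of the same kind, including a return to the same selector, gives $1+\iota^2=0$. A passage between a $P$ and a $Q$ gives $2$. So $Z$ is a sum of powers of two, taken over the admissible walks, with each pair merged, in which every passage joins a $P$ to a $Q$.

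In such a walk the $P$-traffic and the $Q$-traffic agree at each pair. Let $x_i$ be the node chosen by $P_i$, and let $x_{ij}$ be the endpoint on side $i$ chosen by the selector of $\{i,j\}$. Then
$$\sum_{j\ne i}x_{ij}=(k-1)x_i,\qquad\sum_{j\ne i}x_{ij}^2=(k-1)x_i^2.$$
Hence $\sum_{j\neq i}(x_{ij}-x_i)^2=0$, as in Behrend's convexity argument [19], and the $x_i$ form a clique.

Conversely, given a clique, join $P_i$ to the selector of each $\{i,j\}$ by $2x_i^\rho$ parallel connections through the pair $(i,\rho)$. Add the required connections to $r$. This multigraph is connected and has even degrees, and an Euler tour of it gives a surviving walk. The claim follows.

Since $T$ has at most $\Lambda$ nodes and its weights have modulus one, we also have $Z\le\Lambda^\Lambda$.

### C. Realization by an unweighted graph

It remains to obtain $Z$ from ordinary graphs, with neither weights nor traffic rules. Take a prime $q\equiv1\pmod4$ with $q\ge\Lambda+2$, and read $\iota$ as a square root of $-1$ modulo $q$. As in [14], residues will be represented by multiplicities.

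Suppose that a selector $\sigma$ has $g\le5$ ports, and let $Y_\sigma$ be its set of admissible traffic vectors. For $\alpha\in(\mathbb F_q^*)^g$, write $\alpha^y=\prod_\pi\alpha_\pi^{y_\pi}$, and define $\mu_\sigma(\alpha)\in\{0,\dots,q-1\}$ by
$$\mu_\sigma(\alpha)\equiv(-1)^g\sum_{y\in Y_\sigma}\alpha^{-y}.$$
The sum of $t^e$ over $t\in\mathbb F_q^*$ is $-1$ if $q-1$ divides $e$, and zero otherwise. Therefore
$$\sum_\alpha\mu_\sigma(\alpha)\,\alpha^y\equiv\mathbf 1(y\in Y_\sigma)\qquad\text{for }y\in\{0,\dots,q-2\}^g.\tag{7}$$

Write $Z=\sum_JZ_J$, where $J$ is the exact subset of the $4k$ hubs that a walk visits. For each $J$ we build a bipartite graph $G_J$, whose two sides we call *primary* and *secondary*.

1. Take as primary nodes $r$, the hubs in $J$, and $\mu_\sigma(\alpha)$ copies of $\sigma$ labelled $\alpha$, for all $\sigma$ and $\alpha$.
2. For a template link of weight $\theta$ in port $\pi$ from $\sigma$ to $h\in J\cup\{r\}$, join each copy labelled $\alpha$ to $h$ by $(\alpha_\pi\theta\bmod q)$ paths of length two. Each path has its own secondary middle node.
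3. Attach secondary leaves to each copy until its degree is divisible by $q$.
4. Attach to $r$ a *tail*: a path of $2s$ links, where $s=q-2-K-|J|>0$, with two secondary leaves at its far end.

Deleting $r$ and $J$ leaves a forest. Put $L=\Lambda+2s+2$. Sieve for the closed walks of length $2L$ that visit a copy of every selector, every hub in $J$, and both leaves of the tail. Let $a^*$ be their total weight $\sum 1/(v+1)$.

Suppose that such a walk visits $v_1$ primary and $v_2$ secondary nodes. It covers the tail, so
$$v_1\ge1+|J|+K+s=q-1,$$
with equality exactly when it uses one copy of each selector. Secondary nodes have degree at most two, so at least $v_1-1$ of them are needed to connect the primary ones. Adding the two leaves gives $v_2\ge v_1+1$.

The tail takes at least $4s+4$ steps, which leaves at most $2\Lambda$ steps elsewhere. Hence $v_2\le s+2+\Lambda<2q-1$.

Now $v$ equals $v_1$ or $v_2$, according to the side on which the walk starts. So $q$ divides $v+1$ only when the walk starts at a primary node and $v_1=q-1$. If $W$ is the number of these walks, then $qa^*\equiv W\pmod q$.

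To count them, cut each walk into double steps between primary nodes. A double step off the tail is either a *move* along a template link or a *return* to the same node. Define the *shape* of the walk as its sequence of primary nodes, with each copy replaced by the name of its selector, together with its exact steps on the tail. Once the shape and the copies are fixed, the number of walks is a product of multiplicities:

* a move contributes $\alpha_\pi\theta$ modulo $q$;
* a return at a copy contributes its degree, which is zero modulo $q$;
* a return at a hub or at $r$ contributes a factor independent of the chosen copies.

All traffics of the moves are at most $\Lambda\le q-2$. Summing over the copies with (7) therefore removes every shape whose moves are not admissible.

An admissible shape has $\Lambda$ moves, which use all the steps available off the tail. It thus has no returns, and it covers the tail in a single excursion, with two possible orders for the leaves. Removing this excursion gives an admissible closed walk from $r$ in $T$ with hub set $J$. The $L$ possible starting times give distinct shapes, because the excursion occurs only once. We conclude that
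$$q\,a^*\equiv2L\,Z_J\pmod q.\tag{8}$$
Here $L\equiv\Lambda-2(K+|J|+1)$, a number strictly between $0$ and $q$. Equation (8) thus gives $Z_J$ modulo $q$, and summing over $J$ gives $Z$ modulo $q$.

Since $Z\le\Lambda^\Lambda$, the first $\Lambda$ allowed primes determine $Z$. They are of size $O(\Lambda\log\Lambda)$, by the prime number theorem for progressions, and $G_J$ has $O(Kq^7)$ nodes.

With the Lemma, we decide whether $F$ has a $k$-clique from $2^{O(k^2)}\nu^{O(1)}$ evaluations of $C$. Each has $n+b\le(k\nu)^{O(1)}$, with an absolute exponent. Each graph becomes a forest on deleting at most $4k+1$ nodes, and so has treewidth at most $4k+2$. Together with (F3) and Sec. V A, this proves:

**Theorem 2.** *On graphs of treewidth at most $w$, where $w\ge1$, $b$ bits of $C(G)$ can be computed deterministically in time $(n+b)^{O(w)}$. Under ETH no algorithm takes time $f(w)(n+b)^{o(w)}$, even on graphs that become forests when $w-1$ nodes are deleted.*

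Consider now a family closed under topological minors, that is, under deleting nodes and links and suppressing nodes of degree two. Every minor-closed family is of this kind. Each planar graph is a minor of every graph of sufficiently large treewidth [20], and a minor of maximum degree three is also a topological minor. A family of unbounded treewidth therefore contains all the planar graphs of Theorem 1.

**Corollary.** *On a family closed under topological minors, computing $b$ bits of $C(G)$ takes polynomial time if the treewidth is bounded, and is #P-hard otherwise.*

## VI. DEPENDENCE ON THE ACCURACY

Finally we ask only for an error $n^{-d}$, with $d$ fixed. The brackets in (1) and (2), taken for a single subset, are bounded by a polynomial in $n$. Sampling subsets, as in [6], therefore reaches this error with probability $2/3$ in time $n^{2d+O(1)}$, by Chebyshev's inequality. We show that the growth of the exponent cannot be avoided. In both arguments we isolate one hard term from a combination of motif counts, following the strategy of [21].

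### A. The measure $C$

Let $M$ be a connected 4-regular graph on $k$ nodes, and let $F$ be as in (F4). Keep only the links of $F$ between classes adjacent in $M$. Form $G_t$ by placing a new node on each link of $F$ and replacing each old node by $t$ copies with the same neighbours.

The links of $G_t$ fall into $4k$ sets, one for each incidence between a node and a link of $M$. Sieve $a_{2k}(G_t)$ for the walks that use all these sets. Each set is then used exactly once, and each class of old nodes is visited twice. We compute the resulting sum as a polynomial in $t$, by lifting the walks of $G_1$.

Walks starting at a new node have $v=2k$ and contribute a multiple of $t^{2k}$. Now take a walk of $G_1$ starting at an old node, and suppose that its two visits coincide in exactly $s$ classes. Its lifts contribute
$$t^{2(k-s)}\sum_{j=0}^s\binom sj\frac{t^j\,[t(t-1)]^{s-j}}{2k-j+1},$$
where $j$ counts the coincidences that survive. This is divisible by $t^{2k-s}$, so a term in $t^k$ appears only when $s=k$. Its coefficient is then
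$$\sum_{j=0}^k\binom kj\frac{(-1)^{k-j}}{2k-j+1}=\int_0^1p^k(1-p)^k\,dp>0.$$

A walk with $s=k$ is an Euler tour of a copy of $M$ respecting the classes. Interpolating at $t=1,\dots,2k+1$ therefore decides whether such a copy exists. By the Lemma, this needs graphs of size $(k\nu)^{O(1)}$ and $d=48k$. We apply (F4) to 4-regular expanders, whose treewidth is proportional to $k$. Under ETH, this excludes time $f(d)n^{o(d/\log d)}$.

### B. The measure $\tilde C$

Let $F$ have $k\ge20$ nonempty classes, and pad it with isolated nodes to size $N$. Put $m=8k$ and assume $N\ge\max(\nu^4,2m)$.

The terms $\varphi(G)$ in (2) can be computed in polynomial time and removed. Expand the remaining terms, and sieve for the walks that use a link between every two classes. This gives
$$\Psi(N)=\sum_\omega\frac1\ell\sum_{j=2}^{N-1}\frac{(j)_u}{(N)_u}\,j^{-\ell}.\tag{9}$$
Here $\ell$ is the even length of $\omega$, $u$ is its total number of distinct nodes, and $(j)_u$ is the falling factorial. All terms are nonnegative. Every walk has $u\ge k$ and $\ell\ge\binom k2\ge m+2$, and there are at most $\nu^\ell$ walks of length $\ell$.

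First discard the walks with $u>m$. If $j\le\sqrt N$, a random $j$-set contains more than $m$ nodes of $F$ with probability at most $(\nu j/N)^{m+1}\le N^{-m/4}$, and its value of $\varphi$ is at most $\frac j2\ln j\le N$. If $j>\sqrt N$, these walks contribute at most $\sum_{\ell>m}(\nu/j)^\ell\le N^{-m/4}$. The total loss is at most $N^{2-2k}$.

For the remaining walks, extend the sum over $j$ to infinity. When $j\ge N$ we have $(j)_u/(N)_u\le(2j/N)^m$, so each walk gains at most $2^{m+1}N^{1-\ell}$. The total gain is at most $N(2\nu/N)^{m+2}\le N^{2-2k}$. Thus
$$\Big|\Psi(N)-\sum_{u=k}^m\frac{\gamma_u}{(N)_u}\Big|\le2N^{2-2k},\qquad\gamma_u=\sum_{\omega:\,u(\omega)=u}\frac1\ell\sum_{j\ge2}(j)_u\,j^{-\ell},\tag{10}$$
where the $\gamma_u$ are finite and independent of $N$.

If no clique meets all the classes, then $\gamma_k=0$. Otherwise a walk crossing each link of the clique twice gives $\gamma_k\ge k^{-k^2}$, from the term $j=k$.

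Multiplied by $(N)_m$, the sum in (10) becomes a polynomial of degree at most $m-k$, in which $N^{m-k}$ has coefficient $\gamma_k$. Evaluate $(N)_m\Psi(N)$ at $N=N_0,2N_0,\dots,(m-k+1)N_0$, using values of $\tilde C$ with error $N^{-2k}$. Take the $(m-k)$th finite difference and divide by $(m-k)!\,N_0^{m-k}$. The result is $\gamma_k$, with error at most $N_0^{2-k}$ times a computable function of $k$.

Choosing $N_0$ to be $\nu^4$ times a sufficiently large function of $k$ distinguishes the two cases. Since $d=2k$, (F3) completes the proof of:

**Theorem 3.** *Under ETH, $C(G)$ cannot be computed on all graphs with error $n^{-d}$ in time $f(d)\,n^{o(d/\log d)}$. For $\tilde C(G)$, time $f(d)\,n^{o(d)}$ is excluded.*

All our reductions are deterministic, and the failure probability of a randomized evaluation can be reduced by taking medians. If ETH is assumed for randomized algorithms, the ETH lower bounds hold for them too. Sampling then has an exponent of optimal order for $\tilde C$, and within a factor $O(\log d)$ of optimal for $C$.

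## VII. DISCUSSION

The closed-walk approach of [2], applied to the original measure, can be carried to any precision in polynomial time when the treewidth is bounded. This includes all trees, and ring lattices with a fixed number of neighbours. Among minor-closed families no method can go further, unless FP = #P. Under ETH, even a forest with a few added hubs requires an exponent proportional to the number of hubs. On general graphs the same hypothesis rules out a hierarchy of corrections that reaches every error $n^{-d}$ while keeping the cost $O(n^2)$, or any other fixed power of $n$.

These are worst-case statements about precise evaluation, and they leave room for sampling when a few digits suffice. The hard graphs contain isolated nodes, which serve to tune the coupling. Theorems 1 and 2 concern $C$ only. Whether the factor $\log d$ in Theorem 3 can be removed remains open.
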